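# The Query Cost of On-Path Recourse: Exact Minimax Constants for Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse rule that follows the score gradient must locate the first point at which that ray meets the decision boundary. For ray profiles with Lipschitz curvature, Yueksel (2026) found the minimax rate of deterministic rules with one exact query, with constants more than $10^4$ apart. Adaptive, randomized and noisy queries were left open. We treat all three on the same class. For every number $q$ of adaptive queries we determine the minimax error, including its leading constant, as the promised distance tends to zero. The powers of that distance are the tribonacci numbers $2,4,7,13,24,\dots$. Muller's method with one corrected step attains the constant. Randomization does not lower it, and guaranteeing a crossing exactly doubles it. At finite scale we determine the number of queries needed for a given accuracy up to an absolute additive constant. We also find the minimax rates under bounded and Gaussian noise, where a probe far beyond the promised point can be better than a probe at it.

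## 1 Introduction

A classifier with score $f$ rejects $x$ when $f(x)<0$. Gradient recourse sends the user along $\hat g=\nabla f(x)/a$, where $a=\|\nabla f(x)\|$, and linearization promises that the distance $d_p=|f(x)|/a$ will suffice. The distance actually needed is the first root $d_{\rm ray}$ of the ray profile $\phi(t)=f(x+t\hat g)$. A shorter recommendation fails, and a longer one wastes effort.

Yueksel (2026, Theorem 6.3) measures the value of one evaluation of $\phi$. Suppose that $|\phi''(0)|\le K_0$, that $\phi''$ is $M$-Lipschitz and that the step is short. Then the minimax error of deterministic one-query rules lies between $1/2592$ and $4$ times $MK_0d_p^4/a^2+M^2d_p^5/a^2$. That paper leaves open the constant, the converses for randomized and noisy queries, and the rate for several adaptive queries.

We strengthen this theorem in four ways. (i) We find the rate for every adaptive budget, under the same hypotheses (Theorem 3.1). (ii) The converse holds for randomized rules, with probability as close to one as desired. (iii) As $d_p\to0$, we find the exact leading constant for every budget, both for estimating the crossing and for guaranteeing it (Theorem 4.1). For one query the minimax error is $(1+o(1))MK_0d_p^4/(12a^2)$. (iv) We find the rate under noisy answers (Theorem 5.1). All proofs are in supplement S1.

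**Related work.** *Root finding.* Successive quadratic interpolation and its order $1.839\ldots$ are classical (Muller, 1956; Traub, 1964), and our finite-scale upper bound only makes the constants explicit. Micchelli and Miranker (1975) study high-order search for roots, and Gal and Miranker (1977) solve the minimax search problem under slope bounds. For analytic functions, Brent, Winograd and Wolfe (1973) bound the order of iterations with memory, and Colbrook (2026) proves the Kung–Traub bound $2^{n-1}$ for $n$ evaluations. Novak, Ritter and Woźniakowski (1995) obtain an average-case cost of order $\log\log(1/\varepsilon)$.

*Finite smoothness.* The closest adaptive result is due to Wang, Chen and Xia (2026). For monotone concave functions of Hölder smoothness $s\in(1,4]$, with a value and a supergradient per query, they show that the deterministic minimax error after $n$ queries is $\exp(-\Theta(p_s^n))$, where $p_s=\min\{s,1+\sqrt{s-1}\}$. Their adversary adds cut-off polynomials that vanish at earlier queries and have summable amplitudes, and our finite-scale converse uses the same device. Their oracle differs from ours, their bounds leave a constant in the exponent undetermined, and they do not cover randomized rules.

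*Randomization.* Passing to an average over a fixed prior is standard (Yao, 1977). Our main technical step dominates the output of an adaptive adversary by a fixed measure of mass close to one, so that the leading constant survives. It rests on a variant of the known fact that adaptively chosen linear observations have the same conditional measures as fixed ones (Traub, Wasilkowski and Woźniakowski, 1988).

## 2 On-Path Rules and Their Losses

Fix $a,d_p,K_0,M>0$ and put
$$\mu=K_0d_p/a,\qquad \lambda=Md_p^2/a,\qquad w=\mu+\lambda/3 .$$
As in Yueksel's theorem, we assume $\mu,\lambda\le1/8$ and let $\mathcal G$ be the set of $C^2$ functions on $[0,\infty)$ with
$$\phi(0)=-ad_p,\qquad\phi'(0)=a,\qquad|\phi''(0)|\le K_0,\qquad\operatorname{Lip}(\phi'')\le M .$$

A *$q$-query rule* knows $(a,d_p,K_0,M)$. It chooses points $x_1,\dots,x_q\ge0$, receives the answers $y_j=\phi(x_j)$ and outputs $\hat r$. Each choice is a Borel function of the earlier answers and, for a *randomized* rule, of a random seed.

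Let $R_q^{\rm det}$ and $R_q^{\rm ran}$ be the infima of $\sup_{\mathcal G}\mathbb E|\hat r-d_{\rm ray}|$ over deterministic and randomized rules. A rule is *valid* if $\hat r\ge d_{\rm ray}$ almost surely for each $\phi\in\mathcal G$. Let $V_q^{\rm det}$ and $V_q^{\rm ran}$ be the same infima over valid rules. These are the minimax overshoots.

Define $T_{-2}=T_{-1}=0$, $T_0=1$ and $T_q=T_{q-1}+T_{q-2}+T_{q-3}$. Put
$$A_q=\sum_{0\le j<q}T_j,\qquad E_q(x,y)=x^{A_q}y^{T_q}.$$
Equivalently, $E_{-2}=E_{-1}=1$, $E_0=y$ and $E_q=xE_{q-1}E_{q-2}E_{q-3}$. For $q\ge1$, both $T_q$ and $A_q$ are of order $\rho^q$, where $\rho=1.839\ldots$ solves $\rho^3=\rho^2+\rho+1$.

## 3 The Tribonacci Barrier

The *Muller rule* starts from $x_{-1}=x_0=0$ and $x_1=d_p$. Let $P_j$ be the quadratic that interpolates $\phi$ at $x_{j-2},x_{j-1},x_j$, where the double node prescribes value and slope. The next point $x_{j+1}$ is the root of $P_j$ in $[0,9d_p/8]$. The rule outputs $x_{q+1}$, or stops at $x_j$ if $y_j=0$.

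**Theorem 3.1 (minimax rate for every budget).** *There is an absolute constant $c>0$ such that the following hold for all $q\ge0$ and all $\mu,\lambda\le1/8$.*

*(a) The Muller rule has error at most $d_pE_q(\lambda/3,w)$ on $\mathcal G$. Adding this margin gives a valid rule with at most twice that overshoot.*

*(b) For every $\delta\in(0,1)$ and every randomized $q$-query rule, some $\phi\in\mathcal G$ satisfies*
$$\mathbb P\big(|\hat r-d_{\rm ray}|\ge d_pE_q(c\delta^3\lambda,\,c\delta w)\big)\ge1-\delta .$$

For fixed $q$, all four minimax losses are therefore $\Theta(d_p\lambda^{A_q}w^{T_q})$. The deterministic case $q=1$ is Yueksel's theorem. By (b), a rule cannot improve the rate by accepting a fixed probability of failure.

Part (a) also proves the radii conjectured in that paper's supplement, which mentions an argument for them but does not include it. In units of $d_p$ they begin $w$, $\frac{25}{64}\lambda w$, $\frac{375}{1408}\lambda^2w^2$ and continue with the factor $6\lambda/11$ in place of $\lambda/3$. Each is at least ours.

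**Corollary 3.2 (query complexity).** *Let $q(\varepsilon)$ be the least budget with which some randomized rule has error at most $\varepsilon d_p$ with probability at least $1/2$ on every profile. For $0<\varepsilon\le\lambda$,*
$$q(\varepsilon)=\log_\rho\frac{\log(1/\varepsilon)}{\log(1/\lambda)}+O(1),$$
*with an absolute implied constant. If $\lambda$ is below an absolute threshold, the Muller rule always reaches this accuracy with $q(\varepsilon)+1$ queries.*

## 4 Exact Constants and the Corrected Rule

For $\xi\in[-1,1]$ put
$$\alpha(\xi)=\frac{3\xi-\xi^3}{2},\qquad\beta(\xi)=\frac{3(1-\xi^2)}4,\qquad m(\xi)=\frac{3\xi+\xi^3}{4},$$
and, with $0^0=1$,
$$C_q=\max_{0\le\xi\le1}\alpha(\xi)^{T_{q-1}}\beta(\xi)^{T_{q-2}} .$$

The *corrected rule* changes one step of the Muller rule. After two answers it solves $\alpha(\hat\xi)=6\phi[0,0,x_1,x_2]/M$ for $\hat\xi\in[-1,1]$, where brackets denote a divided difference. It then takes
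$$x_3=(\text{root of }P_2)-\frac{Md_p}{6a^3}\,m(\hat\xi)\,y_1y_2 .$$

**Theorem 4.1 (exact minimax constants).** *Fix $q\ge0$, and let $\mu\to0$ and $\lambda/\mu\to0$, as happens when $d_p\to0$ with $a,K_0,M$ fixed. Then*
$$R_q^{\rm det}\sim R_q^{\rm ran}\sim\tfrac12V_q^{\rm det}\sim\tfrac12V_q^{\rm ran}\sim C_q\,d_p\Big(\frac{Md_p^2}{6a}\Big)^{A_q}\Big(\frac{K_0d_p}{2a}\Big)^{T_q}.$$
*The corrected rule attains this error. With its worst-case error added as a margin, it attains this overshoot.*

| $q$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $A_q$ | 0 | 1 | 2 | 4 | 8 |
| $T_q$ | 1 | 1 | 2 | 4 | 7 |
| Power of $d_p$ | 2 | 4 | 7 | 13 | 24 |
| $C_q$ (rounded) | 1 | 1 | 0.389 | 0.304 | 0.093 |

With one query, the probe at the promised point is optimal down to the constant. With two or more, the uncorrected Muller rule loses the factor $1/C_q$. The second answer reveals one weighted average of $\phi'''$ over the step, and the next error depends on a different average over the same interval. The first average restricts the second, and the correction moves to the center of the remaining range. Later errors depend on $\phi'''$ at much smaller scales, where no such gain is possible.

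## 5 Noisy Queries

Now let $y_j=\phi(x_j)+ad_p\zeta_j$, and let $\eta>0$. Under *bounded noise* an adversary chooses $|\zeta_j|\le\eta$. Under *Gaussian noise* the $\zeta_j$ are independent $N(0,\eta^2)$. The rule knows $\eta$. Put
$$\Psi(\eta)=\min\{w,\ \eta,\ (\lambda^2\eta)^{1/3}\}.$$

**Theorem 5.1 (noisy minimax rate).** *Let $q\ge1$, and consider either deterministic or randomized rules. There are absolute constants $c,C>0$ such that the minimax error under bounded noise lies between*
$$c\,d_p\max\{E_q(c\lambda,cw),\Psi(\eta)\}\quad\text{and}\quad d_p\max\{E_q(\lambda/3,w),C\Psi(\eta)\}.$$
*The minimax overshoot obeys the same bounds with the upper one doubled. Under Gaussian noise the minimax expected error is $\Theta\big(d_p[E_q(\lambda,w)+\Psi(\eta)]\big)$, with constants depending only on $q$.*

The third term of $\Psi$ comes from a probe at distance $(\eta/\lambda)^{1/3}d_p$, where curvature is easier to see through the noise. For $\eta\le\mu/2$, a probe at $d_p$ with bounded noise cannot separate the quadratic profiles of curvature $\pm2\eta a/d_p$, so its error is at least of order $\eta d_p$. The promised point is therefore not a rate-optimal probe when $\lambda\ll\eta\le\mu/2$.

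## 6 Discussion

Counting $\phi(0)$ and $\phi'(0)$, a $q$-query rule uses $n=q+2$ evaluations. The power of $d_p$ in Theorem 4.1 is $1+2A_q+T_q=T_n$. This equals the Kung–Traub order $2^{n-1}$ for $n=2,3$ and is smaller for every $n\ge4$. One query is thus the largest budget at which Lipschitz curvature gives the same order as analyticity.

**Limitations.** The exact constants are limits at fixed $q$ with $\lambda/\mu\to0$. At finite scale and fixed $\delta$, the bounds of Theorem 3.1 differ by a factor $\exp(O(\rho^q))$, which amounts to $O(1)$ queries. We do not determine how the Gaussian constants depend on $q$. Only function values on the ray are allowed as queries.

## 7 Conclusion

On profiles with Lipschitz curvature, each new error is at best proportional to the product of the previous three, and quadratic interpolation achieves this. One correction makes it asymptotically minimax at every budget, even against randomized rules. Exact constants under noise, and for derivative queries, are left open.

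# Supplementary Material

## S1. Proofs and Derivations

### Notation

Replacing $\phi(t)$ by $\phi(d_pt)/(ad_p)$, we assume $a=d_p=1$, $K_0=\mu$ and $M=\lambda$. Write $r=r(\phi)$ for the first root and $J=[0,9/8]$. For any rule put $x_{-1}=x_0=0$, $x_{q+1}=\hat r$ and $\Delta_j=r-x_j$.

On $J$ we have $|\phi'(t)-1|\le\mu t+\lambda t^2/2\le225/1024$. Also $|\phi(1)|\le w/2$. Hence
$$\tfrac34\le\phi'\le\tfrac54\ \text{ on }J,\qquad|r-1|\le\tfrac23w\le\tfrac19.\tag{S1.1}$$
For $\phi,\psi\in\mathcal G$, the mean value theorem gives a $t\in J$ with
$$r(\psi)-r(\phi)=(\phi-\psi)(r(\phi))/\psi'(t).\tag{S1.2}$$

We use two standard facts on divided differences (de Boor, 2005). The quadratic interpolant $P$ at $t_0,t_1,t_2$ satisfies $\phi(t)-P(t)=\phi[t_0,t_1,t_2,t]\prod_i(t-t_i)$. For nodes that are not all equal, the Hermite–Genocchi formula reads
$$\phi[t_0,t_1,t_2,t_3]=\tfrac16\,\mathbb E\,\phi'''\Big(\sum_iW_it_i\Big),\tag{S1.3}$$
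with $W$ uniform on the simplex. The density of $\sum_iW_it_i$ is a B-spline. It is bounded by $3/(\max_it_i-\min_it_i)$ and converges almost everywhere when the nodes converge, so it depends continuously on such nodes in $L^1$.

Finally, the recursion $X_j=c_jX_{j-1}X_{j-2}X_{j-3}$ with $X_{-3}=X_{-2}=X_{-1}=1$ has the solution $X_q=\prod_{j=0}^qc_j^{T_{q-j}}$.

### Proof of Theorem 3.1(a)

**Lemma S1.4 (one interpolation step).** *Let $P$ interpolate $\phi\in\mathcal G$ at $t_0,t_1,t_2\in J$, which are distinct except that $0$ may be double. Suppose that $\Pi=\prod_i|r-t_i|\le1/7$. Then $|P'-\phi'|\le81\lambda/128$ and $P'\ge2/3$ on $J$. Moreover, $P$ has exactly one root $z\in J$, and $|z-r|\le\lambda\Pi/4$.*

*Proof.* By Rolle's theorem, $P'$ is the linear interpolant of $\phi'$ at two points of $J$. Thus $|P'-\phi'|\le\frac\lambda2(9/8)^2$ and $P'\ge1-306/1024>2/3$ on $J$. By (S1.3), $|P(r)|\le\lambda\Pi/6$. The interval $r\pm\lambda\Pi/4$ lies in $J$, since $\lambda\Pi/4<1/72$, and so it contains a root of $P$. ∎

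Initially $|\Delta_{-1}|=|\Delta_0|\le10/9$ and $|\Delta_1|\le\min\{w,1/9\}$. By induction, the lemma applies with $\Pi\le100/729$ and gives
$$|\Delta_{j+1}|\le\tfrac\lambda4|\Delta_j\Delta_{j-1}\Delta_{j-2}|\le\tfrac\lambda3|\Delta_j| .$$
The nodes therefore stay distinct until a root is hit. Since $\frac14(10/9)^2<\frac13$, the recursion gives $|\Delta_{q+1}|\le E_q(\lambda/3,w)$. ∎

### From an Adaptive Adversary to a Fixed Prior

*Outline.* After each answer, an adversary moves the root by a random perturbation that vanishes at all answered points. This perturbation depends on the rule. We absorb the dependent part into random cubics, called *masks*, which are centered at random *anchors* near the root. The adversary then changes the coefficients only by small shears, and these preserve volume.

**Lemma S1.5 (adaptive shears).** *Let $F,F'$ be continuous functions, and let $\Lambda$ map $\mathbb R^n$ linearly to continuous functions. A deterministic rule makes $j$ queries to $F+\Lambda Q$ and receives $y(Q)\in\mathbb R^j$. For a Borel map $S:\mathbb R^j\to\mathbb R^n$, put $\Phi(Q)=Q+S(y(Q))$. Let $D$ be the set of $Q$ for which $F'+\Lambda\Phi(Q)$ and $F+\Lambda Q$ agree at the queried points. Then $\operatorname{vol}(D\cap\Phi^{-1}A)\le\operatorname{vol}(A)$ for every Borel set $A$.*

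*Proof.* Use induction on $j$. For $j=0$ the map $\Phi$ is a translation. Otherwise let $x$ be the first query. If $(\Lambda Q)(x)=0$ for all $Q$, the first answer is constant, and we drop that query.

In the remaining case, choose orthonormal coordinates $Q=(u,Q')$ with $(\Lambda Q)(x)=ku$ and $k\ne0$. The first answer depends only on $u$. On $D$, the first coordinate of $S$ equals the constant $u_0=(F(x)-F'(x))/k$. For fixed $u$, apply the induction hypothesis to $Q'$, with the functions $F+\Lambda(u,0)$ and $F'+\Lambda(u+u_0,0)$. It bounds the volume of the slice of $D\cap\Phi^{-1}A$ at $u$ by that of the slice of $A$ at $u+u_0$. Integrate over $u$. ∎

**The profiles.** Identify a cubic $Q(v)$ with its coefficient vector in $\mathbb R^4$, and let $\|Q\|$ be the maximum norm. Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$. Fix also positive numbers $\ell_j,b_j,\tau_j,\iota_j$ and finite measures $\pi_j$ on sets of *labels*.

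A parameter $\omega$ consists of labels $\sigma_0,\dots,\sigma_q$, masks $Q_1,\dots,Q_q$ and anchors $z_0,\dots,z_q$. With $z_{-2}=z_{-1}=1$, put
$$\chi_j(t)=\chi\Big(\frac{t-z_{j-3}}{\ell_j}\Big),\qquad(\Lambda_jQ)(t)=\frac\lambda6\,\ell_j^3\,\chi_j(t)\,Q\Big(\frac{t-z_{j-3}}{\ell_j}\Big),$$
$$\phi_\omega(t)=t-1+\sum_{j=0}^qg_j(t)+\sum_{j=1}^q(\Lambda_jQ_j)(t).$$
Here $g_j$ is a prescribed function determined by $\sigma_0,\dots,\sigma_j$ and, if $j\ge3$, by $z_{j-3}$. The terms with index $j$ form *level $j$*, and $\phi_{\omega,k}$ omits the levels above $k$. For a polynomial $p$ of degree at most three, write $[p]_j(v)=\ell_j^{-3}p(z_{j-3}+\ell_jv)$. Then $\Lambda_j[p]_j=\frac\lambda6\chi_jp$.

Let $\Omega$ be the set of $\omega$ such that, for all $j$,
$$\|Q_j\|\le(1+\iota_j)b_j,\qquad\phi_{\omega,j+2}\in\mathcal G,\qquad|z_j-r(\phi_{\omega,j+2})|\le(1+\iota_j)\tau_j .$$
Let $\nu$ be the restriction to $\Omega$ of the product of the measures $\pi_j$, $(2b_j)^{-4}dQ_j$ and $(2\tau_j)^{-1}dz_j$. It does not depend on any rule. The profile $\phi_{\omega,j+2}$ involves only anchors before $z_j$, so integrating $z_q,\dots,z_0$ in that order gives
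$$\nu(\Omega)\le\prod_{j=0}^q|\pi_j|(1+\iota_j)^5,\tag{S1.6}$$
where $|\pi_j|$ is the total mass of $\pi_j$.

**The game.** Fix a deterministic rule. The *current profile* is $t-1$ plus the terms drawn so far. Each mask is drawn uniformly from $\{\|Q\|\le b_j\}$, and the masks with index at most $2$ are drawn at the start. Step $j=0,\dots,q$ begins with $x_1,\dots,x_j$ answered, so that $x_{j+1}$ is already determined. It has four parts.

1. *Move.* Draw $\sigma_j$ from a conditional law bounded by $\pi_j$. Any missing probability aborts the game. Add $g_j$. If $j\ge1$, replace $Q_j$ by $Q_j+S_j$, where $S_j$ is a Borel function of $x_1,\dots,x_j$ and of the labels and anchors drawn so far.
2. *Anchor.* Draw $z_j$ uniformly within $\tau_j$ of the current root. The game may then abort.
3. *Mask.* If $j+3\le q$, draw $Q_{j+3}$.
4. *Answer.* If $j<q$, answer $x_{j+1}$ from the current profile.

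Call the game *admissible* if every current profile lies in $\mathcal G$, no move or new mask changes the value at an answered point, and every completed run ends in $\Omega$.

**Lemma S1.7 (domination).** *In an admissible game, $\mathbb P(\text{completed},\ \omega\in A)\le\nu(A)$ for every Borel set $A$. On a completed run, the rule applied to $\phi_\omega$ outputs $x_{q+1}$.*

*Proof.* Answered values never change, so running the rule on the current profile reproduces the queries made so far. This proves the second claim.

For the first, we show that the law of the present coordinates, on runs that have not aborted, is always bounded by the corresponding product measure. Aborting preserves this bound. So does drawing a coordinate, because its conditional law is bounded by its factor. For the shift of $Q_j$, fix all other present coordinates, including $\sigma_j$. The profile before the move is $F+\Lambda_jQ_j$ with $F$ fixed, and $S_j$ is a function of the answers on that profile. Lemma S1.5 with $F'=F+g_j$ shows that the shift preserves the bound. ∎

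A randomized rule is deterministic once its seed is fixed, and the same $\nu$ serves every seed.

### Proof of Theorem 3.1(b)

*Construction.* Let $\chi$ be supported in $[-2,2]$. We choose a large absolute constant $B$ and then a small absolute constant $c_0$. Put $\gamma=c_0\delta$, $\gamma_j=2^{-j}\gamma$, and
$$s_{-2}=s_{-1}=\tfrac14,\qquad s_0=\gamma w,\qquad s_j=\gamma_j^3\lambda s_{j-1}s_{j-2}s_{j-3},$$
$$\ell_j=s_{j-3},\qquad b_j=\gamma_j,\qquad\tau_j=s_j/8,\qquad\iota_j=B\gamma_j .$$
Each label has the uniform law $\pi_j$ on $[-1,1]$. Let $g_0=\sigma_0h_0$ with $h_0(t)=\mu t^2/2+\lambda t^3/12$. For $j\ge1$, let $g_j=0$ and
$$p_j(t)=\prod_{i=j-3}^{j-1}s_i\frac{t-x_{i+1}}{z_i-x_{i+1}},\qquad S_j=\sigma_j\gamma_j^2[p_j]_j .$$
Move $j$ thus adds $\sigma_jh_j$, where $h_j=\frac\lambda6\gamma_j^2\chi_jp_j$. The game aborts in step $j$ if $|x_{j+1}-z_j|<s_j$.

*Admissibility.* We show by induction along the run that, once $z_i$ has been drawn, every current root satisfies
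$$|r-z_i|\le(1+\iota_i/2)\tau_i\le s_i/4.\tag{S1.8}$$
Assume this before move $j\ge1$. Together with (S1.1), it gives $|z_i-z_{j-3}|\le\ell_j$ for $j-3\le i<j$. The $i$th factor of $[p_j]_j$ is
$$\frac{s_i}{\ell_j}+\frac{s_i}{z_i-x_{i+1}}\Big(v+\frac{z_{j-3}-z_i}{\ell_j}\Big).$$
Its slope is at most $1$ and its constant term at most $2$ in absolute value. Hence $\|S_j\|\le27\gamma_j^2\le\iota_jb_j$, and every mask satisfies $\|Q_j\|\le2\gamma_j$.

The mask terms vanish near $0$ and contribute $O(\gamma\lambda)$ to $|\phi'''|$, while $g_0$ contributes at most $\lambda/2$. All current and truncated profiles therefore lie in $\mathcal G$.

Suppose that $|t-z_i|\le s_i/2$ for all $0\le i<j$. Then $\chi_j(t)=1$ and each fraction in $p_j(t)$ lies in $[1/2,3/2]$, so
$$\frac{s_j}{48\gamma_j}\le h_j(t)\le\frac{27s_j}{48\gamma_j}.\tag{S1.9}$$
By (S1.2), move $j$ displaces the root by at most $s_j/\gamma_j\le\gamma_j^2s_{j-1}$. Level $k+3$ has supremum norm $O(\gamma_ks_k)$. All moves and masks after $z_i$ therefore displace the root by $O(\gamma_is_i)$ in total, with a constant independent of $B$. For large $B$ this proves (S1.8). Deleting the levels above $i+2$ also displaces the root by $O(\gamma_is_i)$, so completed runs end in $\Omega$.

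For $0\le i\le j-4$, the support of $\chi_j$ lies within $s_i/4+3s_{j-3}<s_i$ of $z_i$. Thus $\chi_j$ vanishes at $x_1,\dots,x_{j-3}$, which are the points answered when $Q_j$ is drawn. Since $p_j$ vanishes at $x_{j-2},x_{j-1},x_j$, the game is admissible.

*Probability of aborting.* Condition on the past before move $j$. Let $\phi$ be the current profile and $x=x_{j+1}$. An abort requires the new root to lie within $2s_j$ of $x$. If no label achieves this, there is nothing to prove. Otherwise $x\in[7/8,9/8]$ and $h_j(x)\ge s_j/(48\gamma_j)$. For $j\ge1$ this follows from (S1.8) and (S1.9), and for $j=0$ from $h_0(x)\ge w/6$.

By (S1.1), an abort forces $|\phi(x)+\sigma_jh_j(x)|\le5s_j/2$, which has probability at most $120\gamma_j$. The game is therefore completed with probability at least $1-240\gamma$. The error is then at least $s_q-\tau_q\ge s_q/2$.

*Conclusion.* Apply Lemma S1.7 for each seed, average over the seed, and use $\nu(\Omega)\le e^{10B\gamma}$. For some $\omega\in\Omega$, the error on $\phi_\omega$ is at least $s_q/2$ with probability at least $(1-240\gamma)e^{-10B\gamma}\ge1-\delta$. Finally,
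$$s_q\ge(\gamma w)^{T_q}\prod_{j=1}^q\big(\gamma^38^{-j}\lambda/16\big)^{T_{q-j}} .$$
Since $T_{k+2}\ge2T_k$, we have $\sum_{j=1}^qjT_{q-j}=O(A_q)$. Hence $s_q/2\ge E_q(c\delta^3\lambda,c\delta w)$ for an absolute $c>0$. ∎

### Proof of Corollary 3.2

Theorem 3.1(b) with $\delta=1/4$ shows that a sufficient budget satisfies $E_q(c'\lambda,c'w)\le\varepsilon$, for an absolute $c'\in(0,1)$. By part (a), the condition $E_q(\lambda/3,w)\le\varepsilon$ is sufficient. Since $\lambda/3\le w\le1/6$, the negative logarithms of both expressions are $\Theta(\rho^q\log(1/\lambda))$ for $q\ge1$. This proves the formula.

Induction with $A_q=T_q+A_{q-3}$ for $q\ge3$ gives $A_q\le2T_q$. For $\lambda\le c'^3$ we therefore have
$$E_{q+1}(\lambda/3,w)\le\lambda^{T_q}E_q(\lambda,w)\le E_q(c'\lambda,c'w),$$
which proves the last claim. ∎

### Proof of Theorem 4.1: Upper Bound

Put $e_j=E_j(\lambda/6,\mu/2)$ and $t_\pm=(1\pm\xi)/2$. For a bounded function $u$, define
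$$I_1(u)=\int_0^16s(1-s)u(s)\,ds,\qquad I_2(u)=\int_0^13s^2u(s)\,ds .$$
By (S1.3), $6\phi[0,0,1,1]=I_1(\phi''')$ and $6\phi[0,1,1,1]=I_2(\phi''')$.

**Lemma S1.10 (two averages).** *If $|u|\le1$ and $I_1(u)=\alpha(\xi)$ with $\xi\in[-1,1]$, then $|I_2(u)-m(\xi)|\le\beta(\xi)$.*

*Proof.* If $|\xi|=1$, then $u=\xi$ almost everywhere and the claim holds. Otherwise we use the Neyman–Pearson argument. The function $u^+(s)=\operatorname{sign}(s-t_-)$ has $I_1(u^+)=\alpha(\xi)$ and $I_2(u^+)=1-2t_-^3=m(\xi)+\beta(\xi)$. With $k=t_-/(2-2t_-)$,
$$(u^+(s)-u(s))\big(3s^2-6ks(1-s)\big)\ge0\quad\text{on }[0,1].$$
Integration gives $I_2(u)\le m(\xi)+\beta(\xi)$. Apply this to $-u$ and $-\xi$ for the other side. ∎

All $o(1)$ terms below are uniform over $\mathcal G$. By Lemma S1.4, $P_j'=1+o(1)$ on $J$, so the root $z$ of $P_j$ satisfies
$$r-z=-(1+o(1))\,\phi[x_{j-2},x_{j-1},x_j,r]\,\Delta_{j-2}\Delta_{j-1}\Delta_j.\tag{S1.11}$$

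The map $\alpha$ is a homeomorphism of $[-1,1]$. Let $u=\phi'''/\lambda$, and define $\xi$ by $\alpha(\xi)=I_1(u)$. The points $x_1,x_2,r$ tend to $1$, so the $L^1$ continuity in (S1.3) gives $\hat\xi=\xi+o(1)$. Also $y_1y_2=(1+o(1))\Delta_1\Delta_2$. For the corrected rule, (S1.11) now gives
$$|\Delta_1|\le(1+o(1))\tfrac\mu2,\qquad|\Delta_2|=(|\alpha(\xi)|+o(1))\tfrac\lambda6|\Delta_1|,$$
$$|\Delta_3|=|I_2(u)-m(\xi)+o(1)|\,\tfrac\lambda6|\Delta_1\Delta_2|\le(\beta(\xi)+o(1))\tfrac\lambda6|\Delta_1\Delta_2| .$$
For $j\ge3$ it gives $|\Delta_{j+1}|\le(1+o(1))\frac\lambda6|\Delta_j\Delta_{j-1}\Delta_{j-2}|$. The errors decrease, so Lemma S1.4 applies at every step. Solving the recursion yields $|\Delta_{q+1}|\le(C_q+o(1))e_q$. Therefore
$$R_q^{\rm ran}\le R_q^{\rm det}\le(C_q+o(1))e_q,\qquad V_q^{\rm ran}\le V_q^{\rm det}\le(2C_q+o(1))e_q .$$

On the profile $t-1+\mu t^2/2+\lambda t^3/6$, (S1.11) gives the uncorrected rule the error $(1+o(1))e_q$. This is the loss stated in Section 4. ∎

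### Proof of Theorem 4.1: Lower Bound

*Outline.* Each move chooses between two profiles whose roots are as far apart as the upper bound allows. When the recent queries are near the root, the move sets the local third derivative to nearly $+\lambda$ or $-\lambda$. It replaces the previous value instead of adding to it, so every move can use almost the whole Lipschitz bound. When a recent query is far away, a small shift of a mask separates the roots even more. Convexity then shows that no placement of the queries lowers the expected final gap.

*Parameters.* Fix $\xi\in(0,1)$ and $0<\epsilon<1/(20(q+1))$, and put $\theta=1-10(q+1)\epsilon$. Choose $\chi$ supported in some $[-L,L]$ with
$$|v^k\chi^{(k)}(v)|\le\epsilon\qquad(k=1,2,3).$$
The usual logarithmic cutoff $\chi(v)=\psi(\log|v|/\log L)$ has this property for large $L$, where $\psi$ is a smooth step from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Choose $b>0$ so that $|(\chi Q)'''|\le\epsilon$ whenever $\|Q\|\le2b$.

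Put $N=\mu^{-1/10}$. Then $N\to\infty$, and eventually $e_j\le N^{-10}e_{j-1}$ for $j\ge0$. Take
$$\ell_1=\ell_2=\tfrac1{2L},\qquad\ell_j=N^2e_{j-3}\ \ (j\ge3),\qquad b_j=b,\qquad\tau_j=e_j/N,\qquad\iota_j=\epsilon .$$
The estimates below may depend on $q,\xi,\epsilon$. They are uniform over rules and runs.

*Labels.* A label consists of a direction $\varsigma_j\in\{\pm1\}$ and a type, *near* or *far*. The measure $\pi_j$ gives mass $1/2$ to each near label and $\epsilon/2$ to each far label. Set $\varsigma_i=1$ for $i<0$. Put $n_j=-\varsigma_j\varsigma_{j-1}\varsigma_{j-2}\varsigma_{j-3}$ for a near label and $n_j=0$ for a far label. Let $u_2=n_2$. For $j\ge3$, let $u_j=n_j$ for a near label and $u_j=u_{j-1}$ for a far label.

Define $G_1,G_2$ by $G_j(0)=G_j'(0)=G_j(1)=0$ and
$$G_1'''=\mathbf 1_{(t_-,t_+)},\qquad G_2'''=\mathbf 1_{(t_+,\infty)}-\mathbf 1_{(0,t_-)} .$$
Both are polynomials near $1$. The boundary conditions give $G_j'(1)=G_j[0,0,1,1]=I_1(G_j''')/6$. Thus $G_1'(1)=\alpha(\xi)/6$ and $G_2'(1)=0$. It follows that
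$$\tfrac12G_2''(1)=G_2[0,1,1,1]=\tfrac16(1-t_+^3-t_-^3)=\beta(\xi)/6 .$$
The prescribed terms are $g_0=\theta n_0\mu t^2/2$, then $g_j=\theta\lambda n_jG_j$ for $j=1,2$, and
$$g_j(t)=\tfrac{\theta\lambda}6(u_j-u_{j-1})\chi_j(t)(t-z_{j-3})^3\qquad(j\ge3).$$

*Rules of the game.* Put $D_i=\varsigma_i(z_i-x_{i+1})/e_i$, so that $D_{-2}=D_{-1}=1$. Step $j$ is near if $D_i\le N$ for all $i$ with $\max\{0,j-3\}\le i<j$, and far otherwise. Let $k_j=1$ in a near step and $k_j=\epsilon$ in a far step. Each of the two labels of the step's type is drawn with probability $k_j/2$.

Let $a_1=\alpha(\xi)$, $a_2=\beta(\xi)$ and $a_j=1$ otherwise. With $Z_i=1$ for $i<0$, define
$$Y_j=\theta a_jZ_{j-1}Z_{j-2}Z_{j-3},\qquad U_j=\min\{D_j/Y_j,\ 2/k_j\},\qquad Z_j=U_jY_j .$$
For $j<q$, the game aborts if $U_j<1/\log N$. After a step $j<q$ that did not abort, induction gives $Z_j\le D_j$ and $(\log N)^{-O(1)}\le Z_j=O(1)$.

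For $j\ge1$ the shifts are as follows.

- **Near, $j=1,2$.** Let $H_j$ be the polynomial of degree less than $j$ that interpolates $G_j$ at $x_1,\dots,x_j$, with multiplicity. Take $S_j=-6\theta n_j[H_j]_j$. The move adds $\theta\lambda n_j(G_j-\chi_jH_j)$.
- **Near, $j\ge3$.** Let $p_j(t)=\prod_{i=j-2}^j(t-x_i)$, and take $S_j=\theta(u_j-u_{j-1})([p_j]_j-v^3)$. The move adds $\frac{\theta\lambda}6(u_j-u_{j-1})\chi_jp_j$.
- **Far.** Let $p_j(t)=\prod_{i=j-3}^{j-1}(Z_i/D_i)\,\varsigma_i(t-x_{i+1})$, and take $S_j=-\varsigma_j\epsilon^{-1}[p_j]_j$. Here $g_j=0$, and the move adds $-\varsigma_j\frac\lambda{6\epsilon}\chi_jp_j$.

*Admissibility.* We use induction along the run, with the hypothesis that every current root after $z_i$ lies within $(1+\epsilon/2)\tau_i$ of $z_i$. At such a root $t$, the lower bound on $Z_i$ gives
$$\varsigma_i(t-x_{i+1})=(1+o(1))D_ie_i\qquad(i<q).\tag{S1.12}$$
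This also holds for $i=-2,-1$, because $t=1+o(1)$. There are four points to check.

1. *Supports.* For $0\le i\le j-4$, the support of $\chi_j$ lies within $O(\tau_i)$ of $z_i$. It therefore misses $x_1,\dots,x_{j-3}$, and for $j\ge4$ it lies where $\chi_{j-1}=1$. The support of $\chi_3$ shrinks to $1$, so it lies in $(t_+,\infty)$. In a near step $j\le2$, the points $x_1,\dots,x_j$ tend to $1$, so $\chi_j=1$ at them. Hence no move or new mask changes an answered value.

2. *Shifts.* We have $\|S_j\|=o(1)$ in every case. In a near step $j\le2$, this follows from $G_1(1)=G_2(1)=G_2'(1)=0$. In a near step $j\ge3$, the cubic $[p_j]_j$ is monic and its roots are $O(1/N)$. In a far step, the factors of $[p_j]_j$ are
$$\frac{Z_ie_i}{\ell_j}+\varsigma_i\frac{Z_i}{D_i}\Big(v+\frac{z_{j-3}-z_i}{\ell_j}\Big).$$
Their coefficients are bounded, and they are $o(1)$ for an index with $D_i>N$.

3. *Membership.* All profiles have the required value and slope at $0$, and $|\phi''(0)|\le\theta\mu+O(\lambda)\le\mu$. Since $|(v^3\chi)'''-6\chi|\le28\epsilon$, the function $\phi'''/\lambda$ differs by at most $10q\epsilon$ from
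$$\theta\Big[n_1G_1'''+n_2G_2'''+\sum_{j\ge3}(u_j-u_{j-1})\chi_j\Big],$$
where only the terms present are included. The first two terms have disjoint supports. At a point where $j\ge3$ is the last present index with $\chi_j\ne0$, the nesting in item 1 makes the bracket equal to $(1-\chi_j)u_{j-1}+\chi_ju_j$. The bracket therefore lies in $[-1,1]$, and all current and truncated profiles lie in $\mathcal G$.

4. *Roots.* By (S1.2) and (S1.12), a move $j>i$ displaces the root by $O(N^3e_j)=o(\tau_i)$. Each level above $i+2$ has supremum norm $O(\lambda N^6e_i^3)=o(\tau_i)$. This closes the induction and shows that completed runs end in $\Omega$.

*The gap.* Condition on the past before move $j$. Let $\phi^\pm$ be the profiles produced by $\varsigma_j=\pm1$, and let $r^\pm$ be their roots. In a near step $j\ge1$,
$$(\phi^--\phi^+)(r^-)=2\theta(a_j+o(1))\,\frac\lambda6\prod_{i=j-3}^{j-1}\varsigma_i(r^--x_{i+1}).$$
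For $j\ge3$ this is immediate. For $j=1,2$ it follows from
$$(G_j-H_j)(t)=G_j[x_1,\dots,x_j,t]\prod_{i=1}^j(t-x_i)$$
and the values of $G_1'(1)$ and $G_2''(1)$.

In a far step the difference is $(2/\epsilon+o(1))Z_{j-1}Z_{j-2}Z_{j-3}e_j$, and in step $0$ it is $(2\theta+o(1))e_0$. Now use (S1.2), (S1.12), $D_i\ge Z_i$ and $\phi'=1+o(1)$. In all cases,
$$r^+-r^-\ge(2/k_j-o(1))\,Y_je_j.\tag{S1.13}$$

*Convexity.* If the game aborts in a step $j<q$, redefine $U_j=\dots=U_{q-1}=Y_q=0$. Let $j<q$, and mark the two outcomes of that step by $\pm$. The query $x_{j+1}$ is the same for both. Whatever anchors are drawn,
$$D_j^++D_j^-\ge(r^+-r^-)/e_j-2/N\ge(2/k_j-o(1))Y_j .$$
Hence $U_j^++U_j^-\ge2/k_j-o(1)$. Indeed, either one term equals the cap $2/k_j$, or both satisfy $U_j^\pm\ge D_j^\pm/Y_j-1/\log N$. For fixed $T\ge1$, convexity gives
$$\mathbb E[U_j^T\mid\text{past}]\ge k_j(1/k_j-o(1))^T\ge1-o(1).$$
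The recursion for $Z_j$ gives $Y_q=\prod_{j\le q}(\theta a_j)^{T_{q-j}}\prod_{j<q}U_j^{T_{q-j}}$. Taking conditional expectations from the last step backward,
$$\mathbb EY_q\ge\Gamma-o(1),\qquad\Gamma=\theta^{A_{q+1}}\alpha(\xi)^{T_{q-1}}\beta(\xi)^{T_{q-2}} .$$

*Error.* The output is determined before move $q$, and $|\hat r-r^+|+|\hat r-r^-|\ge r^+-r^-$. By (S1.13), the expected error, counted as zero on aborted runs, is at least $(\Gamma-o(1))e_q$. Apply Lemma S1.7, average over the seed and use (S1.6). This gives
$$R_q^{\rm ran}\ge(1+\epsilon)^{-6(q+1)}(\Gamma-o(1))e_q .$$

*Overshoot.* Consider a valid randomized rule. By Fubini's theorem, for almost every seed it is valid at $\nu$-almost every $\omega$. By Lemma S1.7, it is then almost surely valid on completed runs. The outcome $\varsigma_q=1$ has positive conditional probability, so $\hat r\ge r^+$ almost surely on reaching step $q$. The outcome $\varsigma_q=-1$ alone therefore contributes an expected overshoot of at least $(\Gamma-o(1))e_q$. The computation behind (S1.6) gives $\nu(\varsigma_q=-1)\le\frac12(1+\epsilon)^{6(q+1)}$, so
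$$V_q^{\rm ran}\ge2(1+\epsilon)^{-6(q+1)}(\Gamma-o(1))e_q .$$

Pass to the limit in $\mu$ and $\lambda$, let $\epsilon\to0$, and take the supremum over $\xi\in(0,1)$. The two constants become $C_q$ and $2C_q$. ∎

### Proof of Theorem 5.1

*A safeguarded rule.* We confine each interpolation step to a bracket, as hybrid root finders do. Start at $x_1=1$. Let $\tilde P_j$ interpolate the observed data at $x_{j-2},x_{j-1},x_j$, using the exact data at $x_{-1}$ and $x_0$. If a queried node coincides with another of these nodes, put $\tilde P_j=0$. Let $B_j$ be the projection onto $J$ of the interval $\{x_j-ky_j:4/5\le k\le4/3\}$. Take $x_{j+1}$ to be the smallest minimizer of $|\tilde P_j|$ on $B_j$. With $\zeta=\max_j|\zeta_j|$, we claim that
$$|\Delta_{q+1}|\le\max\{E_q(\lambda/3,w),\,700\zeta\}.\tag{S1.14}$$

By (S1.1), all of $B_j$ lies within $\frac23|\Delta_j|+\frac43\zeta$ of $r$, and some point of $B_j$ lies within $\frac43\zeta$ of $r$. An error of at most $700\zeta$ therefore stays so. We may assume that $|\Delta_j|>700\zeta$ for $1\le j\le q+1$, and then $B_j$ lies within $|\Delta_j|$ of $r$.

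Suppose inductively that $|\Delta_{i+1}|\le|\Delta_i|/8$ for $0\le i<j$. For $i=0$ this holds by (S1.1). For $t\in B_j$ and distinct nodes $x_i,x_k$ of $\tilde P_j$, we get $|t-x_k|/|x_i-x_k|\le16/7$. The Lagrange formula then gives $|\tilde P_j-P_j|\le16\zeta$ on $B_j$, where $P_j$ is the noiseless interpolant.

Let $z$ be the root of $P_j$ from Lemma S1.4, and let $t^*$ be the point of $B_j$ nearest to $z$. Then $|t^*-r|\le|z-r|+\frac43\zeta$. On $B_j$ we have $|P_j(t)|\ge|P_j(t^*)|+\frac23|t-t^*|$, so minimality gives $|x_{j+1}-t^*|\le48\zeta$. Thus
$$|\Delta_{j+1}|\le\tfrac\lambda4|\Delta_j\Delta_{j-1}\Delta_{j-2}|+50\zeta .$$
Since $50\zeta<|\Delta_{j+1}|/14$, we obtain $|\Delta_{j+1}|\le\frac{7\lambda}{26}|\Delta_j\Delta_{j-1}\Delta_{j-2}|$. As $\frac7{26}(10/9)^2<\frac13$, this closes the induction and proves (S1.14).

*Upper bounds.* The output $1$ has error at most $w$, and (S1.14) gives the term $\eta$. The third term of $\Psi$ is smaller than $\eta$ only when $\eta>\lambda$. In that case query $t=(\eta/\lambda)^{1/3}$ and put $\hat y=(y_1+1-t)/t^2$. By (S1.3),
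$$|\hat y-\phi(1)|\le|\phi[0,0,t]-\phi[0,0,1]|+|\zeta_1|/t^2\le\lambda t/6+|\zeta_1|/t^2 .$$
Use $\hat y$ as the answer at $1$ in the one-query safeguarded rule. By (S1.14), the error is $O((\lambda^2\eta)^{1/3})$. The best of these three rules gives the bounded-noise upper bound, and adding that bound as a margin makes the rule valid. For Gaussian noise, take expectations in the same inequalities and use $\mathbb E\zeta\le q\eta$.

*Lower bounds.* The terms in $E_q$ follow from Theorem 3.1(b), because bounded noise may be zero and a randomized rule can simulate Gaussian noise. For the term $\Psi=\Psi(\eta)$, let $\chi$ be supported in $[-2,2]$ and let $c_1>0$ be a small absolute constant.

- If $\mu\ge\lambda$, put $\ell=\max\{1,\Psi/\lambda\}$ and $h(t)=c_1\Psi t^2\chi(t/\ell)$. Then $h''(0)\le3c_1\mu$, $|h'''|=O(c_1\lambda)$ and $|h|\le4c_1\Psi\ell^2\le4c_1\eta$.
- If $\mu<\lambda$, then $\Psi\le4\lambda/3$. Put $h(t)=c_1\Psi t^3\chi(t)$.

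In both cases the profiles $t-1\pm h(t)$ lie in $\mathcal G$, and $|h|\le\eta/2$ on $[0,\infty)$. Since $h(1)=c_1\Psi$, their roots are at least $\frac85c_1\Psi$ apart. Bounded noise can make both profiles answer $t-1$ at every query $t$, which proves the bound in that model.

For Gaussian noise, use the same pair with $\eta/\sqrt q$ in place of $\eta$. By the chain rule, the Kullback–Leibler divergence between the two laws of the seed and answers is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The expected error on one of the profiles is therefore at least a quarter of the root gap. Since $\Psi(\eta/\sqrt q)\ge\Psi(\eta)/\sqrt q$, the theorem follows. ∎
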